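# Optimal observation designs for sparse random intersection graphs with thinned communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thinned random intersection graph on $n$ nodes is a union of small overlapping communities, each of which links its members with probability $q$. Its parameters are known to be estimable from a large induced subgraph. We ask which node pairs should be inspected, and determine the minimax risk of each parameter, up to constant factors, for every set of inspected pairs. For $q$ the risk is of order $1/(1+t/n^2+s/n^3)$, where $t$ and $s$ count the triangles and 4-cycles among these pairs. Hence the best design estimates $q$ consistently exactly when it has many more than $n^{4/3}$ pairs, while some designs with $n^{7/4}$ pairs fail. We also find an asymptotically optimal design and its exact error constant, and show that two rounds of adaptive inspection lower the threshold to $n$.

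## 1 Introduction

Large networks are seldom observed in full. When each node pair has to be inspected separately, by a survey question or a laboratory test, one must decide which pairs to inspect. In a sparse network nearly every answer is negative, and clustering is particularly hard to measure because it involves several links at once.

Random intersection graphs explain clustering by overlapping communities. In the thinned version [11, 15], a community links two of its members only with probability $q$. Karjalainen, van Leeuwaarden and Leskelä [11], extending [10], parameterized this model by the mean degree $\lambda$, the mean number $\mu$ of memberships of a node, and $q$. They proved that moment estimators computed from a subgraph induced by $n_0\gg n^{2/3}$ nodes are consistent. Later work gave laws of large numbers [7] and limit distributions [1] for subgraph counts of the fully observed graph. These results do not say whether an induced subgraph is a good thing to observe, or what can be learned from other samples.

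In this paper the inspected pairs form an arbitrary graph $D$, called the design. We show that four subgraph counts of $D$ determine the minimax risks of all three parameters, with no regularity conditions on $D$. Links govern $\lambda$ and 2-stars govern $\mu$. The parameter $q$ is governed by triangles and 4-cycles, because on a tree the effect of thinning can be cancelled by changing the size and number of communities. We then optimize over designs. An induced subgraph is rate-optimal for $q$ but not for $\mu$. Adding the full neighborhoods of a few nodes makes it optimal for $q$ including the constant, and improves on the procedure of [11] by an explicit factor that can be arbitrarily large.

Inference from sampled graphs goes back at least to Frank [3]; see [12] for minimax theory of subgraph counts under node sampling. The result closest in form to ours is due to Brennan, Bresler and Huang [2]. They showed that triangles, 4-cycles and a few other subgraphs of a mask govern the distance between masked Wishart and Gaussian matrices, with matching bounds under side conditions on the mask. Query designs for detecting a planted subgraph are studied in [9, 14]. The exponents $4/3$ and $3/2$ also occur as adaptivity gaps in property testing [5].

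The main technical task here is to bound the Fisher information of a design that contains far more trees than cycles. We do this by expanding the score over the connected pieces of the communities, using the orthogonality behind the Poisson Fock space representation [13]. Our upper bounds use the edge-cover method of [7, 10, 11].

**Notation.** Graphs are identified with their link sets. For a graph $F$, we write $|F|$ for the number of links, $V(F)$ for the set of nodes they cover, and $v(F)=|V(F)|$. The number of not necessarily induced copies of $R$ in $D$ is $N_R(D)$. The graphs $K_2,S_2,P_3,K_3,C_4$ are the link, 2-star, path with three links, triangle and 4-cycle. We write $(x)_r=x(x-1)\cdots(x-r+1)$ and $(\pi)_r=\sum_x(x)_r\pi(x)$, and $a\ll b$ means $a/b\to0$. Positive constants $c,C$ may change between occurrences. They depend only on the parameter class, never on $n$ or $D$. All bounds hold once $n$ exceeds a threshold depending only on the parameter class.

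## 2 Model description

There are $n$ nodes and $m$ independent communities. Each community draws a size from a distribution $\pi$ on $\{0,\dots,n\}$, chooses a uniformly random node set of that size, and generates each link within this set independently with probability $q$. The graph $G$ consists of all generated links. Put
$$\lambda_r=(m/n)(\pi)_r\,q^{r-1}.$$
Our upper bounds hold in the following class, where we define $\lambda=\lambda_2$ and $\mu=\lambda_2^2/\lambda_3$.

**Assumption 1.** For a fixed $K$, the numbers $m/n,\ q,\ (\pi)_2,\ (\pi)_3,\ (\pi)_4$ lie in $[1/K,K]$, and $(\pi)_r\le K$ for all $r\le8$.

Our lower bounds hold already in the *Bernoulli model* of [11]. Given $\theta=(\lambda,\mu,q)$, set
$$p=\frac{\lambda}{\mu qn},\qquad \bar m=\frac{\mu^2qn}{\lambda},\qquad \kappa=\frac{\lambda^2}{\mu}.\tag{1}$$
There are $m=\lfloor\bar m\rfloor$ communities, and every node joins every community independently with probability $p$. We let $\theta$ range over a closed box $\Theta\subset(0,\infty)^2\times(0,1)$ with nonempty interior. Then Assumption 1 holds for some $K$, with $\lambda_2=\lambda+O(1/n)$ and $\lambda_3=\kappa+O(1/n)$. The *Poisson model* is the same, except that the number of communities is Poisson with mean $\bar m$.

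A *design* is a graph $D$ on the $n$ nodes, and the observation is $G\cap D$. For $\xi\in\{\lambda,\mu,q\}$, the minimax risk in the Bernoulli model is
$$\operatorname{Risk}_\xi(D,\Theta)=\inf_{\hat\xi}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big(\hat\xi(G\cap D)-\xi\big)^2 .$$
We will express it through the indices
$$I_\lambda(D)=\frac{N_{K_2}(D)}{n},\qquad I_\mu(D)=\frac{N_{S_2}(D)}{n^2},\qquad I_q(D)=\frac{N_{K_3}(D)}{n^2}+\frac{N_{C_4}(D)}{n^3}.$$
Double counting gives $N_{S_2}\le nN_{K_2}$, $3N_{K_3}\le N_{S_2}$, $4N_{C_4}\le nN_{S_2}$ and $4N_{C_4}\le N_{P_3}$. In particular,
$$I_q\le I_\mu\le I_\lambda\le n.\tag{2}$$
Let $A$ be the adjacency matrix of $D$, let $d_i$ be the degrees in $D$, and let $a_{ij}$ be the number of common neighbors of $i$ and $j$ in $D$. Counting closed walks and using $\operatorname{tr}A^2=2|D|$ gives
$$6N_{K_3}\le(2|D|)^{3/2},\qquad \sum_{i<j}a_{ij}^2\le\operatorname{tr}A^4\le4|D|^2,\qquad 8N_{C_4}\le\operatorname{tr}A^4\le8N_{C_4}+2n^3.\tag{3}$$

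## 3 Analysis of the information in a design

### 3.1 Subgraph densities

Let $R$ be one of the five graphs in the table below, and let $v=v(R)$.

| $R$ | $K_2$ | $S_2$ | $P_3$ | $K_3$ | $C_4$ |
|---|---|---|---|---|---|
| $\phi(R)$ | $\lambda_2$ | $\lambda_3+\lambda_2^2$ | $\lambda_4+2\lambda_2\lambda_3+\lambda_2^3$ | $q\lambda_3$ | $q\lambda_4$ |

For a nonempty family $\mathcal H$ of copies of $R$ on the $n$ nodes, define
$$\hat\phi(\mathcal H)=\frac{n^{v-1}}{|\mathcal H|}\sum_{R'\in\mathcal H}1(R'\subset G).$$
The accuracy of this statistic can be bounded using only the size of the family, however its members overlap.

**Proposition 1.** *Under Assumption 1, $\ \mathbb E\big(\hat\phi(\mathcal H)-\phi(R)\big)^2\le Cn^{v-1}/|\mathcal H|$.*

### 3.2 Fisher information

In the Poisson model, the expected number of communities that generate all links of a given connected graph $R$ on $v$ nodes is
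$$\bar m\,p^{v}q^{|R|}=\mu\Big(\frac{\lambda}{\mu n}\Big)^{v-1}q^{|R|-v+1}.$$
For fixed $\lambda$ and $\mu$, this depends on $q$ only when $R$ has a cycle. The next result turns this observation into a bound for the whole observed graph. Let $\operatorname{Fi}_\xi(D,\theta)$ be the Fisher information of $G\cap D$ about $\xi$ in the Poisson model, with the other two coordinates of $\theta$ fixed.

**Proposition 2.** *For every design $D$, every $\theta\in\Theta$ and each $\xi\in\{\lambda,\mu,q\}$,*
$$\operatorname{Fi}_\xi(D,\theta)\le C\big(1+I_\xi(D)\big).$$

For $q$ we can also identify the constant in front of the triangle count. Define
$$J(\theta)=\frac{\lambda^2}{\mu}\Big(\frac1q+\frac{3}{1-q+\mu}\Big).$$

**Proposition 3.** *For every design $D$ and every $\theta\in\Theta$,*
$$\sqrt{\operatorname{Fi}_q(D,\theta)}\ \le\ \sqrt{J(\theta)N_{K_3}(D)/n^2}+C\sqrt{1+|D|^2/n^3}.$$

## 4 Parameter estimation from partial observations

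### 4.1 Arbitrary designs

Write $\hat\phi_R$ for $\hat\phi(\mathcal H)$ when $\mathcal H$ consists of all copies of $R$ in $D$. Define
$$\hat\lambda=\hat\phi_{K_2},\qquad \hat\lambda_3=\hat\phi_{S_2}-\hat\lambda^2,\qquad \hat\lambda_4=\hat\phi_{P_3}-2\hat\lambda\hat\lambda_3-\hat\lambda^3,\qquad \hat\mu=\hat\lambda^2/\hat\lambda_3,$$
$$\hat q=\begin{cases}\hat\phi_{K_3}/\hat\lambda_3,& nN_{K_3}(D)\ge N_{C_4}(D),\\ \hat\phi_{C_4}/\hat\lambda_4,&\text{otherwise.}\end{cases}$$
Each estimate is projected, as soon as it is computed, onto a fixed compact subinterval of $(0,\infty)$ containing all possible values of its target. If $I_\xi(D)\le1$, we estimate $\xi$ by a constant instead.

**Theorem 1.** *For every design $D$ and each $\xi\in\{\lambda,\mu,q\}$,*
$$\frac{c}{1+I_\xi(D)}\ \le\ \operatorname{Risk}_\xi(D,\Theta)\ \le\ \frac{C}{1+I_\xi(D)}.$$
*The estimators above attain the upper bound uniformly over all models satisfying Assumption 1.*

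Thus a sequence of designs admits a uniformly consistent estimator of $\xi$ if and only if $I_\xi(D)\to\infty$. For $q$ this means that
$$N_{K_3}(D)+N_{C_4}(D)/n\ \gg\ n^2 .$$
Longer cycles never help to pass this threshold. Moreover, knowing that $\pi$ is binomial does not improve the order of the risk on any design.

### 4.2 Optimal designs

Suppose that at most $Q$ pairs may be inspected. By (3), the number of triangles in $D$ divided by $n^2$ is at most
$$\tau=\frac{(2Q)^{3/2}}{6n^2}.$$
For $\theta_0\in(0,\infty)^2\times(0,1)$, let $\Theta_\delta$ be the cube with center $\theta_0$ and side $2\delta$.

**Theorem 2.** *If $n^{4/3}\ll Q\ll n^2$, then*
$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \tau\min_{|D|\le Q}\operatorname{Risk}_q(D,\Theta_\delta)=\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \tau\min_{|D|\le Q}\operatorname{Risk}_q(D,\Theta_\delta)=\frac1{J(\theta_0)}.$$
*The limit is attained by inspecting all pairs touching $k$ fixed nodes, where $\tau\ll k\ll Q/n$, and spending the remaining budget on one induced subgraph.*

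The $k$ neighborhoods use a vanishing share of the budget. They nevertheless determine $\lambda$ and $\mu$ with an error that is negligible compared with the error in $q$.

### 4.3 Adaptive designs

An adaptive procedure inspects pairs one at a time, and may choose each pair using the earlier answers.

**Theorem 3.** *Let $Q\le\binom n2$. Among adaptive procedures inspecting at most $Q$ pairs, the minimax risk over $\Theta$ for each of $\lambda,\mu,q$ lies between $c/(1+Q/n)$ and $C/(1+Q/n)$. Two rounds of inspections attain the upper bound.*

The constants in these results are not claimed to be uniform as $q$ tends to $0$ or $1$.

## 5 Examples

### 5.1 Standard and extremal designs

In the table, an entry $b$ means that uniformly consistent estimation is possible if and only if the number $Q$ of inspected pairs satisfies $Q\gg b$.

| Design | $\lambda$ | $\mu$ | $q$ |
|---|---|---|---|
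| All pairs within $k$ nodes | $n$ | $n^{4/3}$ | $n^{4/3}$ |
| All pairs touching $k$ nodes | $n$ | $n$ | $n^{3/2}$ |
| All pairs between two groups of $k$ nodes | $n$ | $n^{4/3}$ | $n^{3/2}$ |
| All pairs within each of $n/k$ disjoint groups of size $k$ | $n$ | $n^{3/2}$ | $n^{3/2}$ |
| Best fixed design | $n$ | $n$ | $n^{4/3}$ |
| Worst fixed design | $n$ | $n^{3/2}$ | $n^{7/4}$ |
| Best adaptive procedure | $n$ | $n$ | $n$ |

The first four rows follow from Theorem 1 by counting subgraphs. The first row shows that the condition $n_0\gg n^{2/3}$ of [11] is necessary. The fifth row follows from the first two, from (2), and from the bound $I_q\le CQ^{3/2}/n^2$ implied by (3).

For the sixth row, every design satisfies $\sum_i d_i^2\ge4Q^2/n$ and $\operatorname{tr}A^4\ge(2Q/n)^4$. Hence $Q\gg n^{3/2}$ forces $I_\mu\to\infty$, and $Q\gg n^{7/4}$ forces $I_q\to\infty$. The fourth row shows that the first exponent is sharp.

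For the second exponent, fix $L$ and select each pair between two halves of the node set with probability $Ln^{-1/4}$. With positive probability this gives a design with of order $Ln^{7/4}$ pairs, no triangles, and $O(L^4n^3)$ 4-cycles. Such a design reveals of order $n^{3/4}$ links of $G$ and estimates $\lambda$ and $\mu$ at polynomial rates. Yet it admits no uniformly consistent estimator of $q$.

### 5.2 Efficiency of the induced subgraph estimator

The procedure of [11] spends the entire budget on a subgraph induced by $n_0\sim\sqrt{2Q}$ nodes, and estimates $q$ from its counts by
$$\tilde q=\frac{3n_0N_{K_3}}{n_0N_{S_2}-2N_{K_2}^2}.$$
We show in Section 6.6 that, in the range of Theorem 2, $\sqrt\tau(\tilde q-q)$ equals a centered linear statistic plus $o_{\mathbb P}(1)$. The limiting variance of this statistic is
$$\frac1{J(\theta)}\Big(1+\frac{q(\mu+2q-2)^2}{3(\mu+1-q)}\Big).\tag{4}$$
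This matches the optimal constant precisely when $\mu=2(1-q)$. For large $\mu$, the loss factor grows like $q\mu/3$.

## 6 Technical proofs

### 6.1 Analysis of subgraph densities

*Proof of Proposition 1.* The first step follows [7, Section 5]. Let $F$ be a link set covering at most eight nodes. Let $r(F)$ be $v(F)$ minus the number of components of $F$. This is the rank function of the graphic matroid, so
$$r(E)+r(E')\ge r(E\cup E')+r(E\cap E').$$
Also $v(E)-1\ge r(E)$ for nonempty $E$, with equality exactly when $E$ is connected. Define
$$\phi(F)=\sum_{\mathcal E}\prod_{E\in\mathcal E}\frac mn(\pi)_{v(E)}\,q^{|E|},$$
where $\mathcal E$ ranges over the partitions of $F$ with $\sum_{E\in\mathcal E}(v(E)-1)=r(F)$. All parts of such a partition are connected, so $\phi$ is multiplicative over components. For a tree, all partitions into connected parts qualify. For a cycle, only the trivial partition does. This gives the table in Section 3.1.

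Let $X$ be the number of ways to assign to each link of $F$ a community generating it. A community generates all links of $E$ with probability $(\pi)_{v(E)}q^{|E|}/(n)_{v(E)}$. Assignments inducing a partition $\mathcal E$ therefore contribute $O(n^{-\sum_{E\in\mathcal E}(v(E)-1)})$ to $\mathbb EX$, and
$$\mathbb EX=n^{-r(F)}\big(\phi(F)+O(1/n)\big).$$
Two different assignments give a cover of $F$ by link sets belonging to distinct communities, two of which share a link. By submodularity, the ranks of these sets sum to at least $r(F)+1$. Hence $\mathbb EX(X-1)=O(n^{-r(F)-1})$. Since $X-X(X-1)\le1(X\ge1)\le X$,
$$\mathbb P(F\subset G)=n^{-r(F)}\big(\phi(F)+O(1/n)\big).\tag{5}$$

It follows that for connected $R',R''$ on at most four nodes each,
$$\big|\operatorname{Cov}\big(1(R'\subset G),1(R''\subset G)\big)\big|\le Cn^{1-v(R'\cup R'')}.\tag{6}$$
Indeed, if they share a node, then their union is connected and (5) bounds both terms of the covariance. If they do not, the leading terms cancel because $\phi$ is multiplicative.

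Given $R'\in\mathcal H$, there are $O(n^j)$ copies of $R$ with exactly $j$ nodes outside $R'$. Each has covariance $O(n^{1-v-j})$ with $R'$. Summing gives $\operatorname{Var}\hat\phi(\mathcal H)\le Cn^{v-1}/|\mathcal H|$. The squared bias is $O(n^{-2})$ by (5), which is smaller because $|\mathcal H|\le n^v$. ∎

### 6.2 Analysis of the score

In Sections 6.2–6.4 we work in the Poisson model, write $Y=G\cap D$, and let $\partial$ denote the derivative with respect to $\xi$.

The *visible graph* of a community is the set of links of $D$ that it generates. For nonempty $\Gamma\subset D$, let $Z_\Gamma$ be the number of communities with visible graph $\Gamma$. These are independent Poisson variables with positive means $w(\Gamma)$, and $Y$ is the union of those $\Gamma$ with $Z_\Gamma>0$.

For a function $f$ of the observed graph, put $\Delta_\Gamma f(y)=f(y\cup\Gamma)-f(y)$. These operators commute, and
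$$1+\Delta_{\Gamma\cup\Gamma'}=(1+\Delta_\Gamma)(1+\Delta_{\Gamma'}).\tag{7}$$
Let $\mathcal S$ range over the nonempty sets of nonempty connected subgraphs of $D$. For an array of real numbers $b(\mathcal S)$, define
$$\Delta_{\mathcal S}=\prod_{H\in\mathcal S}\Delta_H,\qquad w(\mathcal S)=\prod_{H\in\mathcal S}w(H),\qquad \|b\|^2=\sum_{\mathcal S}\frac{b(\mathcal S)^2}{w(\mathcal S)}.$$
Call $b$ a *representation* if $\partial\,\mathbb Ef(Y)=\sum_{\mathcal S}b(\mathcal S)\,\mathbb E\Delta_{\mathcal S}f(Y)$ for all $f$. Representations are not unique, and each one gives a bound.

**Lemma 1.** *Every representation $b$ satisfies $\operatorname{Fi}_\xi(D,\theta)\le\|b\|^2$.*

*Proof.* A Poisson variable $Z$ with mean $w$ satisfies
$$\frac{d}{dw}\mathbb Eg(Z)=\mathbb E\Big[g(Z)\frac{Z-w}{w}\Big]=\mathbb E[g(Z+1)-g(Z)]\tag{8}$$
for bounded $g$. Put $\psi_{\mathcal S}=\prod_{H\in\mathcal S}(Z_H-w(H))/w(H)$. By independence these variables are orthogonal, and $\mathbb E\psi_{\mathcal S}^2=1/w(\mathcal S)$. Repeated use of (8) gives $\mathbb E[f(Y)\psi_{\mathcal S}]=\mathbb E\Delta_{\mathcal S}f(Y)$.

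Thus $\psi=\sum_{\mathcal S}b(\mathcal S)\psi_{\mathcal S}$ satisfies $\mathbb E[f(Y)\psi]=\partial\,\mathbb Ef(Y)$ for all $f$. This says that $\mathbb E[\psi\mid Y]$ is the score of $Y$. Its second moment is at most $\mathbb E\psi^2=\|b\|^2$. ∎

We now construct a representation. For nonempty $F\subset D$, let $\mathcal S(F)$ be the set of components of $F$. Let $\rho(F)$ be the expected number of communities whose visible graph has all members of $\mathcal S(F)$ among its components. By (8) and (7),
$$\partial\,\mathbb Ef(Y)=\sum_\Gamma\partial w(\Gamma)\,\mathbb E\Delta_\Gamma f(Y),\qquad \Delta_\Gamma=\sum_{\emptyset\ne\mathcal S\subset\mathcal S(\Gamma)}\Delta_{\mathcal S}.$$
Hence a representation is given by
$$b(\mathcal S(F))=\partial\rho(F),\qquad b=0\ \text{ elsewhere.}\tag{9}$$

Let $z(F)$ be the number of pairs of $D\setminus F$ inside $V(F)$. Let $d_F(u)$ be the number of $D$-neighbors of $u$ in $V(F)$. Independence of memberships and links gives
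$$\rho(F)=\beta(F)\prod_{u\notin V(F)}\big(1-p+p(1-q)^{d_F(u)}\big),\qquad \beta(F)=\bar m\,p^{v(F)}q^{|F|}(1-q)^{z(F)}.\tag{10}$$

We need three estimates. First, considering only communities with member set exactly $V(F)$ shows that
$$\rho(F)\le\beta(F),\qquad w(F)\ge(1-p)^n\beta(F)\ge c\beta(F).\tag{11}$$

Second, the logarithmic derivatives of $\bar m,p,q,1-q$ are bounded on $\Theta$, and $p\le C/n$. Therefore
$$\big|\partial\log(\rho(F)/\beta(F))\big|\le\frac Cn\sum_{i\in V(F)}d_i,\qquad |\partial\log\rho(F)|\le Cv(F)^2.\tag{12}$$

Third, $\sum_{F:V(F)=U}\beta(F)\le\bar mp^{|U|}$ for every node set $U$, and $v^4\le C2^v$. So for every node set $W$,
$$\sum_{F:\,V(F)\supset W}\beta(F)v(F)^4\le Cn\sum_{U\supset W}(2p)^{|U|}\le Cn(2p)^{|W|}(1+2p)^n\le Cn(2p)^{|W|}.\tag{13}$$

### 6.3 Analysis of Fisher information

*Proof of Proposition 2.* We bound the norm of (9).

*Disconnected graphs.* Let $F$ have $k\ge2$ components. By (10), $\prod_{H\in\mathcal S(F)}\beta(H)\ge\bar m^{k-1}\beta(F)$. By (11), for large $n$,
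$$w(\mathcal S(F))\ge c^k\bar m^{k-1}\beta(F)\ge c^2\bar m\,\beta(F).$$
Using (12), and (13) with $W=\emptyset$, we obtain
$$\sum_{F\text{ disconnected}}\frac{(\partial\rho(F))^2}{w(\mathcal S(F))}\le\frac Cn\sum_F\beta(F)v(F)^4\le C.\tag{14}$$
From now on $H$ denotes a connected subgraph of $D$. By (11), it remains to bound $\sum_H\beta(H)(\partial\log\rho(H))^2$.

*The parameter $\lambda$.* Every $H$ contains a link of $D$. Apply (12), and sum (13) over the node sets of these links. This gives the bound $CI_\lambda$.

*The parameter $\mu$.* Every $H$ with at least three nodes contains a 2-star of $D$. In the same way, these graphs contribute at most $CI_\mu$. For a single link, $\beta(H)=\lambda/n$ does not depend on $\mu$. By the first bound in (12), single links contribute at most
$$\frac C{n^3}\sum_{ij\in D}(d_i+d_j)^2\le\frac C{n^3}\sum_id_i^3\le\frac C{n^2}\sum_id_i^2\le C(1+I_\mu).$$

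*The parameter $q$.* Now $\bar mp=\mu$ and $pq=\lambda/(\mu n)$ are fixed. In (10) we can write
$$\beta(H)=\mu(pq)^{v(H)-1}q^{|H|-v(H)+1}(1-q)^{z(H)},\qquad 1-p+p(1-q)^d=1-pq\sum_{j=0}^{d-1}(1-q)^j.$$
The last sum has $q$-derivative at most $\binom d2$ in absolute value. Also $\sum_u\binom{d_H(u)}2\le\sum_{\{i,j\}\subset V(H)}a_{ij}$. Hence $\partial\log\rho(H)=\sigma(H)+\varepsilon(H)$, where
$$\sigma(H)=\frac{|H|-v(H)+1}{q}-\frac{z(H)}{1-q},\qquad |\varepsilon(H)|\le\frac Cn\sum_{\{i,j\}\subset V(H)}a_{ij}.$$
The Cauchy–Schwarz inequality, (13) with $W=\{i,j\}$, and (3) give
$$\sum_H\beta(H)\varepsilon(H)^2\le\frac C{n^3}\sum_{i<j}a_{ij}^2\le\frac{C\operatorname{tr}A^4}{n^3}.\tag{15}$$

Next, $|\sigma(H)|\le Cv(H)^2$, and $\sigma(H)=0$ unless $V(H)$ contains a cycle of $D$. Let $\|A\|$ be the spectral norm. The number of $k$-cycles in $D$ satisfies $N_{C_k}\le\|A\|^{k-4}\operatorname{tr}A^4$ for $k\ge4$. If $4p\|A\|\le1$, summing (13) over the cycles of $D$ gives
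$$\sum_H\beta(H)\sigma(H)^2\le Cn\sum_{k\ge3}N_{C_k}(2p)^k\le C\Big(\frac{N_{K_3}}{n^2}+\frac{\operatorname{tr}A^4}{n^3}\Big).$$
If $4p\|A\|>1$, then $\operatorname{tr}A^4\ge\|A\|^4\ge cn^4$. The same final bound then follows from (13) with $W=\emptyset$.

Combining these estimates with (3), (14) and Lemma 1 gives $\operatorname{Fi}_q\le C(1+I_q)$. ∎

### 6.4 Analysis of the leading constant

*Proof of Proposition 3.* Let $Q=|D|$. For a triangle $T\subset D$, put
$$\eta_T=\frac1n\sum_{i\in V(T)}d_i+\frac Q{n^2}\le4.$$
Each node lies in at most $Q$ triangles of $D$, and $N_{K_3}\le nQ$. Therefore
$$\sum_T\eta_T\le3Q^2/n.\tag{16}$$
For each 2-star $P\subset T$ and each link $e\in T$,
$$\beta(T)=\frac{\kappa q}{n^2},\qquad\beta(P)=\frac{\kappa(1-q)}{n^2},\qquad\beta(e)=\frac\lambda n.$$

Let $H$ be one of these graphs. Suppose a community contains $V(H)$ and its visible graph restricted to $V(H)$ is $H$. It can have another visible link only if it has an outside member that is $D$-adjacent to $V(H)$, or two outside members forming a pair of $D$. The conditional probability of this is at most $C\eta_T$. Together with (11), this gives
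$$0\le1-\frac{\rho(H)}{\beta(H)}\le C\eta_T,\qquad \frac1{w(H)}\le\frac{1+C\eta_T}{\beta(H)}.\tag{17}$$

*Removing the error terms.* Write the representation (9) as $b_0+b_1$. Here
$$b_0(\{T\})=\beta(T)\sigma(T)=\frac\kappa{n^2},\qquad b_0(\{P\})=\beta(P)\sigma(P)=-\frac{\kappa}{n^2}$$
for all triangles $T\subset D$ and 2-stars $P\subset T$, and $b_0=0$ elsewhere. The remainder $b_1$ consists of four kinds of terms.

1. Disconnected graphs have squared norm at most $C$, by (14).
2. The terms $\rho(H)\varepsilon(H)$ have squared norm at most $CQ^2/n^3$, by (15) and (3).
3. The terms $(\rho(H)-\beta(H))\sigma(H)$ with $v(H)=3$ have squared norm at most $Cn^{-2}\sum_T\eta_T\le CQ^2/n^3$, by (16) and (17).
4. Consider the terms $\rho(H)\sigma(H)$ with $v(H)\ge4$. If $\sigma(H)\neq0$, then $D$ induces on $V(H)$ a connected graph that is neither a star nor a triangle, and so contains two disjoint links. There are at most $Q^2$ such pairs of links. By (13), these terms have squared norm at most $CQ^2/n^3$.

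Thus $\|b_1\|^2\le C(1+Q^2/n^3)$.

*Changing the representation.* An observed 2-star may come from one community or from two, and we use this to reduce the norm of $b_0$. For $P=\{e,e'\}$ and any $\gamma\in[0,1]$, identity (7) gives
$$\Delta_P=\gamma\Delta_P+(1-\gamma)\big(\Delta_e\Delta_{e'}+\Delta_e+\Delta_{e'}\big).$$
We may therefore replace $b_0$ by $b_2+b_3$. The array $b_2$ takes the values
$$\frac\kappa{n^2},\qquad-\frac{\gamma\kappa}{n^2},\qquad-\frac{(1-\gamma)\kappa}{n^2}$$
on $\{T\}$, on $\{P\}$, and on the set consisting of the two single-link graphs $e,e'$, respectively. The array $b_3$ takes the value $-2(1-\gamma)\kappa a_{ij}/n^2$ on the single link $ij\in D$. By (3) and (11), $\|b_3\|^2\le CQ^2/n^3$. By (17),
$$\|b_2\|^2\le\sum_T(1+C\eta_T)\frac{\kappa^2}{n^2}\Big(\frac1{\kappa q}+\frac{3\gamma^2}{\kappa(1-q)}+\frac{3(1-\gamma)^2}{\lambda^2}\Big).$$
Choose $\gamma=(1-q)/(1-q+\mu)$. Since $\lambda^2=\kappa\mu$, the last bracket equals $J(\theta)/\kappa^2$. Hence
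$$\|b_2\|^2\le J(\theta)N_{K_3}/n^2+CQ^2/n^3 .$$
Apply Lemma 1 and the triangle inequality to $b_1+b_2+b_3$. ∎

### 6.5 Analysis of minimax risks

We use the van Trees inequality [4] in the following form. Consider a smooth one-parameter family of distributions on a finite set, with Fisher information at most $\Phi$ throughout an interval. Then every estimator has worst-case mean squared error at least $1/(\Phi+C_0)$ on that interval, where $C_0$ depends only on its length.

**Lemma 2.** *Suppose that a fixed or adaptive observation procedure has Fisher information at most $\Phi=O(n)$ about $\xi$ in the Poisson model, throughout $\Theta$. In the Bernoulli model, every estimator based on this procedure has worst-case risk at least $c/(1+\Phi)$ over $\Theta$. For $\xi=q$, the risk is also at least $1/(\Phi+C)-C\exp(-cn)$.*

*Proof.* Let $\mathcal R$ be the worst-case risk of an estimator $\hat\xi$, which we may assume takes values in the range of $\xi$. Let $\theta$ vary over a fixed segment in the interior of $\Theta$, parallel to the $\xi$-axis.

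Given that it has $M\ge1$ communities, the Poisson model with parameter $\theta$ is exactly the Bernoulli model with parameter
$$\theta_M=(\lambda M/\bar m,\ \mu M/\bar m,\ q),$$
as one checks from (1). Poisson concentration gives $\mathbb P(\theta_M\notin\Theta)\le C\exp(-cn)$, and $\mathbb E(M/\bar m-1)^2\le C/n$. So in the Poisson model the risk of $\hat\xi$ is at most $\mathcal R+C\exp(-cn)$ for $\xi=q$, and at most $2\mathcal R+C/n$ for $\xi\in\{\lambda,\mu\}$. The van Trees inequality now proves both claims for $q$.

For $\lambda$ and $\mu$, it remains to show that $\mathcal R\ge c/n$, which absorbs the term $C/n$. Fix $m$ and $q$ at their values at the center of $\Theta$, and let $np$ vary over a small fixed interval around its value there. Then $\theta=(nmp^2q,\,mp,\,q)$ stays in $\Theta$, and $\xi$ varies over an interval of length at least $c$.

The $mn$ membership indicators have Fisher information $mn/(p(1-p))=O(n^3)$ about $p$. Since $dp/d\xi=O(1/n)$, their information about $\xi$ is $O(n)$. Given these indicators, the law of $G$ does not depend on $p$. The van Trees inequality gives $\mathcal R\ge c/n$. ∎

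*Proof of Theorem 1.* The lower bounds follow from Proposition 2, Lemma 2 and (2).

For the upper bounds we may assume that $I_\xi>1$. By Proposition 1, $\hat\phi_{K_2}$ and $\hat\phi_{S_2}$ have mean squared errors $O(1/I_\lambda)$ and $O(1/I_\mu)$. The cycle density used in $\hat q$ has mean squared error $O(1/I_q)$. If this is the 4-cycle density, then $\hat\phi_{P_3}$ also has mean squared error $O(1/I_q)$, because $N_{P_3}\ge4N_{C_4}$.

The projections make each estimator a Lipschitz function of these densities. At the true values $\phi(R)$, this function returns the target. The claim follows from (2). In the Bernoulli model the targets differ from $\lambda$ and $\mu$ by $O(1/n)$, which is negligible. ∎

### 6.6 Analysis of the optimal design

*Proof of Theorem 2.* The assumptions imply $1+Q^2/n^3\ll\tau\ll Q/n$. By Proposition 3 and (3), uniformly over $|D|\le Q$ and $\theta\in\Theta_\delta$,
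$$\operatorname{Fi}_q(D,\theta)\le(1+o(1))\,\tau\sup_{\Theta_\delta}J.$$
The last assertion of Lemma 2 and the continuity of $J$ give the lower bound.

For the upper bound, choose $\tau\ll k\ll Q/n$ and $n_0=\lfloor\sqrt{2(Q-kn)}\rfloor$. Inspect all pairs touching $k$ fixed nodes and all pairs within $n_0$ fixed nodes. This uses at most $Q$ pairs, and $N=\binom{n_0}3$ satisfies $N\sim\tau n^2$.

The design has $I_\mu\ge ck$. So $\hat\lambda$ and $\hat\kappa=\hat\lambda_3$ have mean squared errors $O(1/k)=o(1/\tau)$. Project them onto the ranges of $\lambda$ and $\kappa$ over $\Theta_\delta$.

Among the $n_0$ nodes, let $X_3$ and $X_2$ count the triples spanning exactly three and exactly two links. Put
$$x=\frac{n^2X_3}{N},\qquad y=\frac{n^2X_2}{3N},\qquad h=\frac{1-q+\mu}3.$$
By (5), $\mathbb Ex=\kappa q+O(1/n)$ and $\mathbb Ey=3\kappa h+O(1/n)$.

The indicator that a triple spans exactly two links is the sum of its three 2-star indicators minus three times its triangle indicator. So by (6), pairs of distinct triples contribute $O(n_0^4/n^3)=o(\tau)$ to the variances and covariance of $X_3$ and $X_2$. On a single triple, the two counted events are disjoint and have probability $O(n^{-2})$. Hence, uniformly over $\Theta_\delta$,
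$$\tau\operatorname{Var}x\to\kappa q,\qquad\tau\operatorname{Var}y\to\kappa h,\qquad\tau\operatorname{Cov}(x,y)\to0.\tag{18}$$

For a fixed $\omega\in[0,1]$, define
$$\hat q_\omega=\frac{\omega x+(1-\omega)(\hat\kappa+\hat\lambda^2-y)}{\hat\kappa}.$$
Since $3\kappa h=\kappa(1-q)+\lambda^2$,
$$\hat\kappa(\hat q_\omega-q)=\omega(x-\kappa q)-(1-\omega)(y-3\kappa h)+(1-\omega-q)(\hat\kappa-\kappa)+(1-\omega)(\hat\lambda^2-\lambda^2).$$
The last two terms have second moment $o(1/\tau)$, and $\hat\kappa\ge(1-O(\delta))\kappa$. By (18),
$$\tau\,\mathbb E(\hat q_\omega-q)^2\le(1+O(\delta))\,\frac{\omega^2q+(1-\omega)^2h}{\kappa}+o(1).$$
Take $\omega=h/(q+h)$, evaluated at $\theta_0$. At $\theta_0$ the fraction then equals $qh/(\kappa(q+h))=1/J(\theta_0)$. Letting $\delta\to0$ completes the proof. ∎

*Proof of (4).* Define $x$ and $y$ as above for the induced subgraph on $n_0\sim\sqrt{2Q}$ nodes, and let $\ell=\hat\phi_{K_2}$ be computed from that subgraph. Substitution gives
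$$\tilde q=\frac{x}{x+y-\frac{n_0-1}{n_0-2}\,\ell^2}.$$
By Proposition 1, $\ell-\lambda=O_{\mathbb P}(\sqrt n/n_0)=o_{\mathbb P}(\tau^{-1/2})$. Therefore
$$\kappa(\tilde q-q)=(1-q)(x-\mathbb Ex)-q(y-\mathbb Ey)+o_{\mathbb P}(\tau^{-1/2}).$$
By (18), the limiting variance in question is $((1-q)^2q+q^2h)/\kappa$. Multiplying it by $J=\kappa(1/q+1/h)$ gives $1+q(1-q-h)^2/h$, which is the factor in (4). ∎

### 6.7 Analysis of adaptive designs

*Proof of Theorem 3.* For the upper bound we may assume $Q\ge2n$, since otherwise a constant estimator suffices. Put $k=\lfloor Q/(2n)\rfloor$. In the first round, inspect all pairs touching $k$ fixed nodes. This estimates $\lambda$, $\lambda_3$ and $\mu$ with mean squared error $O(1/k)$.

In the second round, inspect every pair of nodes that are both linked to the same one of the $k$ nodes. By (5), the expected number of such pairs is $O(k)$. If there are more than $Q/2$, we instead stop and output a constant. By Markov's inequality this has probability $O(1/n)$.

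Otherwise we know $\hat\phi(\mathcal H)$ for the family $\mathcal H$ of all possible triangles touching the $k$ nodes. Since $|\mathcal H|\ge ckn^2$, Proposition 1 shows that $\hat\phi(\mathcal H)/\hat\lambda_3$ estimates $q$ with mean squared error $O(1/k)$.

For the lower bound, work in the Poisson model. The type of a community is the pair $(V,L)$ of its member set and its generated links. The counts of the different types are independent Poisson variables with means
$$\nu(V,L)=\bar m\,p^{|V|}(1-p)^{n-|V|}q^{|L|}(1-q)^{\binom{|V|}2-|L|}.$$
They satisfy $|\partial\log\nu(V,L)|\le C|V|^2$ when $|V|\ge2$.

When the pair $ij$ is inspected, reveal the counts of all types with $i,j\in V$. This determines the answer, so it can only increase the Fisher information. Given the past, the counts not yet revealed retain their original independent laws. The score of the enlarged observation is thus a sum of at most $Q$ martingale differences. As in (13), each has conditional variance at most
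$$\sum_{V\ni i,j}\sum_L\nu(V,L)\big(\partial\log\nu(V,L)\big)^2\le C\bar m\sum_{V\ni i,j}p^{|V|}|V|^4\le\frac Cn.$$
The Fisher information is therefore at most $CQ/n$, and Lemma 2 gives the lower bound. ∎

## References

[1] M. Bloznelis, J. Karjalainen, L. Leskelä: Normal and stable approximation to subgraph counts in superpositions of Bernoulli random graphs. arXiv:2107.02683.

[2] M. Brennan, G. Bresler, B. Huang: De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

[3] O. Frank: Sampling and estimation in large social networks. Social Networks 1 (1978).

[4] R. D. Gill, B. Y. Levit: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995).

[5] O. Goldreich, D. Ron: Algorithmic aspects of property testing in the dense graphs model. SIAM J. Comput. 40 (2011).

[7] T. Gröhn, J. Karjalainen, L. Leskelä: Clique and cycle frequencies in a sparse random graph model with overlapping communities. arXiv:1911.12827.

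[9] W. Huleihel: Fundamental limits of query-based subgraph detection. arXiv:2607.17118.

[10] J. Karjalainen, L. Leskelä: Moment-based parameter estimation in binomial random intersection graph models. arXiv:1704.04278.

[11] J. Karjalainen, J. S. H. van Leeuwaarden, L. Leskelä: Parameter estimators of sparse random intersection graphs with thinned communities. arXiv:1802.01171.

[12] J. M. Klusowski, Y. Wu: Counting motifs with graph sampling. Proc. COLT (2018).

[13] G. Last, M. D. Penrose: Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab. Theory Relat. Fields 150 (2011).

[14] J. Mardia, K. A. Verchand, A. S. Wein: Low-degree phase transitions for detecting a planted clique in sublinear time. Proc. COLT (2024).

[15] S. Petti, S. Vempala: Random overlapping communities: approximating motif densities of large graphs. Preprint (2017).
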